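# Bayes-Optimal Downstream Prediction From Imputations That Exactly Preserve the Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

An imputer is usually asked for two things: completed rows should be distributed like complete ones, and downstream models should predict well from them. These goals are widely believed to conflict, because sampling the missing values adds noise to predictions. We show that the conflict can disappear in high dimension, and we locate where it returns. First, we give a construction, valid for any data distribution and missingness mechanism, that steers the output of a model while preserving the data distribution exactly. Second, for low-influence classifiers on independent or weakly dependent features, including under not-missing-at-random self-masking, we determine the asymptotic range of risks of distribution-preserving imputers. In symmetric problems, it runs from the Bayes risk to one minus the Bayes risk. Finally, we prove a sharp threshold for $F$ Gaussian features missing completely at random, for every correlation matrix with eigenvalues bounded away from zero. One distribution-preserving imputation, followed by linear regression, can be asymptotically Bayes-optimal for $k$ generic tasks if and only if $k=o(F)$.

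## 1 Introduction

A completed data table is often used both as a stand-in for the full data and as input to a predictor. The first use calls for random draws from the conditional distribution of the missing values. The second calls for averaging over that distribution. Draws add variance to predictions, whereas averages distort the data. The usual advice is therefore to impute differently for the two purposes [1, 2].

Bordoloi, Réda, Bej and Wolkenhauer [3] ask for both at once. Their algorithm F3I optimizes a weighted sum of a distribution-preservation objective and a downstream loss. They consider high-dimensional data, with mechanisms ranging from missing-completely-at-random (MCAR) to missing-not-at-random (MNAR). Their approach raises a question that does not depend on any algorithm: *if the completed rows must have exactly the right distribution, which downstream risks are possible?*

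## 2 Related work

Many imputers aim at the data distribution [3, 4], and recovering it has been proposed as the main goal of imputation [5]. Recent guarantees concern estimating this distribution, or its observable marginals, in order to impute from the fitted model [6, 7]. On the prediction side, Le Morvan et al. [8] prove that almost every smooth deterministic imputation allows Bayes-optimal prediction. Their completed rows lie on lower-dimensional manifolds, so the distribution is not preserved. Empirically, better imputations often bring only small predictive gains [9].

The closest theory comes from image restoration. Posterior sampling preserves the distribution and doubles the mean squared error [10]. Optimal transport does better if the output need not agree with the observation [11]. When it must agree and the mask is fixed, Ohayon et al. [12] prove that posterior sampling is the *only* distribution-preserving method. We show how far this uniqueness fails when the mask is random.

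Several of our ideas have precedents. Eldan, Wigderson and Wu [13] show that a player holding a few random bits can force the value of a low-influence Boolean function. Here the desired value depends on the coordinates the player does not hold, the input law must be kept exactly, and features may be dependent. Conveying information without changing a distribution is the principle behind Kyle's insider model [14] and steganography [15]. Our flows are jump analogues of Moser's construction [16].

### 2.1 Contributions

Section 3 introduces Steered Imputation (STIM). In Section 4, we bound its error for arbitrary distributions, mechanisms and classifiers (Theorem 4.1), and deduce the range of attainable risks (Theorem 4.2). Section 5 proves the threshold $k=o(F)$ (Theorem 5.1). Section 6 evaluates the results in the model of [3]. Full proofs are in the appendices.

### 2.2 Notation

A complete row is $X\in\mathbb R^F$, with law $P$. The missing features form a random set $M\subseteq[F]=\{1,\dots,F\}$. We write $S=[F]\setminus M$, and $O=(M,X_S)$ for the observation.

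An *imputer* is a randomized map from $O$ to a row $\widehat X$ with $\widehat X_S=X_S$. It is *preserving* if $\widehat X$ has law $P$. This is the property measured by distances between an imputed table and the complete one. Posterior sampling, which draws from the law of $X$ given $O$, is preserving.

We set $D_fg=g-\mathbb E[g\mid X_{-f}]$. The $L^r$ norm is $\|\cdot\|_r$, the Euclidean or operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\rm Fr}$. Limits are taken as $F\to\infty$ unless stated otherwise.

## 3 The Steered Imputation (STIM) algorithm

### 3.1 Theoretical assumptions

We work at the population level, where $P$, the mechanism and the tasks are known. Labels are independent of $M$ given $X$.

**Definition 3.1** (Floor of a mechanism). Functions $\pi_f:\mathbb R\to[0,1]$ form a *floor* if, for all $f$,
$$\mathbb P(f\in M\mid X,\ M\cap[f-1])\ge\pi_f(X_f).$$

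Every mechanism has a floor, possibly zero, and larger floors give better bounds. A mechanism is *self-masking* if, given $X$, entries are missing independently with probabilities $\pi_f(X_f)$. We then use these probabilities as the floor. This class contains the MCAR and Gaussian self-masking mechanisms of [3].

The next assumption is used only in Theorem 5.1. It allows arbitrarily strong latent factors.

**Assumption 3.2** (Correlated Gaussian features). $P=\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\Sigma\succeq\sigma^2\mathrm{Id}$. Entries are missing independently of each other and of $X$, with probability $p$. The constants $\sigma>0$ and $p\in(0,1)$ are fixed.

### 3.2 Measuring what an imputer can move

F3I is motivated by choosing the most probable missing values. Taken literally, this principle cannot preserve the distribution. If $\widehat X$ maximizes a fixed function $\Phi$ over the missing entries, then $\Phi(\widehat X)\ge\Phi(X)$. Equality in law then forces the true row to be almost surely a maximizer.

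We instead move probability mass one feature at a time.

**Definition 3.3** (Diffuse functions). For a bounded function $g$ of $X$ and $\theta>0$, let
$$\Lambda_\theta(g)=\inf\Big\{\mathbb E\Big|g-\mathbb Eg-\sum_{f\le F}g_f\Big|\ :\ \mathbb E[g_f\mid X_{-f}]=0,\ \ |g_f(X)|\le\theta\,\pi_f(X_f)\Big\}.$$
A sequence of functions, indexed by $F$, is *diffuse* if $\Lambda_\theta(g)\to0$ for every fixed $\theta>0$.

Each $g_f$ is a small change of density that can be produced by resampling feature $f$ alone. The definition immediately gives
$$\Lambda_{\theta+\theta'}(g\pm g')\le\Lambda_\theta(g)+\Lambda_{\theta'}(g'),\qquad|\Lambda_\theta(g)-\Lambda_\theta(g')|\le2\|g-g'\|_1.\tag{1}$$

### 3.3 A procedure that keeps the distribution fixed

**Algorithm 1** (STIM). The inputs are an observation $O$, a model, and a target output computed from $O$.

1. Draw a complete row from the posterior given $O$.
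2. Select a small random *reserve* of missing features.
3. Attach to the row a *message* that is close to the target and, given the row, independent of the reserve.
4. Update the row and message along a path of joint laws, changing only reserve features. Every law on the path has row marginal $P$. Under the last one, the message is close to the model's output.
5. Return the row.

Appendix A specifies these steps for finitely many labels, and Appendix C for Gaussian vectors. In both cases, approximation errors are absorbed by altering the message, so preservation is exact.

The row drawn in step 1 has the same joint law with $M$ as the true row, and we also call it $X$. More generally, it suffices to construct a coupling of $O$ and $\widehat X$ with $\widehat X_S=X_S$. The conditional law of $\widehat X$ given $O$ is then an imputer, and its risk depends only on the law of $(O,\widehat X)$.

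## 4 Theoretical guarantees of STIM

**Theorem 4.1** (Steering under exact preservation). *Let $P$ and the mechanism be arbitrary, and let $L\ge2$. Let $h:\mathbb R^F\to[L]$ be a classifier. Let $T$ be a possibly randomized function of $O$ with the same law as $h(X)$, and put $a_l(x)=\mathbb P(T=l\mid X=x)$. For every $\theta>0$, there is a preserving imputer, coupled with $T$, such that*
$$\mathbb P\big(h(\widehat X)\ne T\big)\le\sum_{l\le L}\Lambda_\theta\big(\mathbf 1\{h=l\}-a_l\big)+4(\theta L\ln L)^{1/3}.$$
*On average, $\widehat X$ differs from a posterior draw in at most $(\theta L\ln L)^{1/3}F$ entries.*

The proof, in Appendix A, turns the functions $g_f$ into jump rates. The rates are so low that all jumps fit inside a sparse random subset of the mask. Such a subset carries almost no information about $T$.

Now let $Y\in\{0,1\}$ be a label, $\eta^\star(X)=\mathbb P(Y=1\mid X)$ and $\eta=\mathbb E[\eta^\star(X)\mid O]$. Fix a binary classifier $h$, and let $r=\mathbb P(h(X)=1)$. With $Q_\eta$ the quantile function of $\eta$, define
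$$R_-=\mathbb E\eta+r-2\int_{1-r}^1Q_\eta,\qquad R_+=\mathbb E\eta+r-2\int_0^rQ_\eta .$$

**Theorem 4.2** (Range of downstream risks). *The risks $\mathbb P(h(\widehat X)\ne Y)$ of preserving imputers form an interval contained in $[R_-,R_+]$. Suppose that $h$ is diffuse, and that $\mathbb E[\psi(\eta)\mid X]$ is diffuse for every Lipschitz $\psi:[0,1]\to[0,1]$. Then the endpoints of this interval are $R_-+o(1)$ and $R_+-o(1)$.*

*Proof.* Mixtures of preserving imputers are preserving, so the risks form an interval. A randomized classifier $T$ based on $O$ has risk $\mathbb E[\eta+T(1-2\eta)]$. Subject to $\mathbb ET=r$, rearrangement shows that its extreme values are $R_\pm$. This applies to $T=h(\widehat X)$.

Fix $\delta>0$. Let $\psi(t)$ be $(t-t_0)/\delta$ clipped to $[0,1]$, where $t_0$ is chosen by continuity so that $\mathbb E\psi(\eta)=r$. Let $T=1$ with probability $\psi(\eta)$. Any competitor $T'$ of mean $r$ satisfies $\mathbb E[(T'-T)(\eta-t_0)]\le\delta$, so the risk of $T$ is at most $R_-+2\delta$.

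Although $\psi$ depends on $F$, it ranges over a compact set in the uniform norm. By (1), the function $h-\mathbb E[\psi(\eta)\mid X]$ is therefore diffuse. Apply Theorem 4.1, let $F\to\infty$, and then let $\theta,\delta\to0$. A decreasing $\psi$ gives $R_+$. ∎

If a Bayes classifier predicts $1$ with frequency $r$, then $R_-$ is the Bayes risk. It is approached with $h$ unchanged. If moreover $r=1/2$, then $R_+=1-R_-$.

Some condition on $h$ is needed: a classifier that reads one feature can be altered only when that feature is missing. The following conditions are verified in Appendix B.

**Proposition 4.3** (Low influence implies diffuseness). *Let the mechanism be self-masking and let $c>0$ be fixed. Consider one of the following settings, with the stated meaning of "low influence" for functions $g$ valued in $[0,1]$.*

- *(a) The features are independent and discrete, each possible value has probability at least $c$, and $\pi_f\ge c$. Low influence means $\max_f\|D_fg\|_2\to0$.*
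- *(b) The features are independent, and $\sup_{F,f}\mathbb P(\pi_f(X_f)<\varepsilon)\to0$ as $\varepsilon\to0$. Low influence means $\max_f\|D_fg\|_3\to0$ and $\sum_f\|D_fg\|_3^2=O(1)$.*
- *(c) $P$ is an Ising model on $\{\pm1\}^F$ with arbitrary fields and couplings satisfying $\max_f\sum_j|J_{fj}|\le1-c$, and $\pi_f\ge c$. Low influence means that the largest change of $g$ under one flip tends to zero.*

*If $h$ and $\eta^\star$ can be approximated in $L^1$, to any fixed accuracy, by low-influence sequences, then the hypotheses of Theorem 4.2 hold.*

Setting (b) covers independent standard Gaussians under Gaussian self-masking, $\pi_f(x)=K_fe^{-x^2}$ with $K_f\ge c$. There, a linear classifier with $\|w\|=1$ and $\max_f|w_f|\to0$ qualifies, because it is approximated by Lipschitz functions of $w^\top X$.

## 5 Jointly choosing the imputation and the downstream models

We now ask how many tasks one imputation can serve. Let $1\le k\le F$, and let $A\in\mathbb R^{k\times F}$ have independent $\mathcal N(0,1/F)$ entries. The tasks are to predict the $k$ coordinates of $AX$. For fixed $A$, define the *price of preservation*
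$$\mathcal E(A)=\inf\frac1k\,\mathbb E\big\|B\widehat X-\mathbb E[AX\mid O]\big\|^2,$$
where the infimum is over preserving imputers and matrices $B$.

This is the excess squared risk per task over the Bayes predictor, which sees the mask. Without the preservation constraint it is zero, by conditional-mean imputation. Once the imputer is fixed, least squares on imputed rows gives the best $B$.

**Theorem 5.1** (Sharp threshold in the number of tasks). *Under Assumption 3.2, the following hold.*

1. *For every $\delta>0$ there is $\alpha=\alpha(\delta,\sigma,p)>0$ such that, if $k\le\alpha F$, then $\mathcal E(A)\le\delta$ with probability at least $1-\delta$.*
2. *If $\|\Sigma\|\le\lambda$ and $\alpha$ may also depend on $\lambda$, this is achieved with $B=\kappa A$ for some $\kappa\in[\sqrt{1-p},1]$. Another preserving imputer achieves it with $B=-\kappa A$.*
3. *There is $C=C(\sigma,p)$ such that, if $k\ge C$, then $\mathcal E(A)\ge e^{-CF/k}$ with probability at least $1-Ce^{-F/C}$.*

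*In particular, $\mathcal E(A)\to0$ in probability if and only if $k/F\to0$.*

*Proof sketch.* The full proof is in Appendix C. The message is a Gaussian vector in $\mathbb R^k$. We change its covariance with the row by $O(F)$ rank-one updates, each involving one feature. The relevant correlation at each update is of order $\sqrt{(k+\ln F)/F}$. When it is small, the update can be made by resampling that feature with small probability. Large eigenvalues are handled separately, because the corresponding factors can be recovered from the observed entries.

Conversely, a small price forces $\widehat X$ to lie near one of $2^F$ subspaces, of codimension proportional to $k$. When $k$ is proportional to $F$, a Gaussian vector rarely does so.

The imputer is explicit: each update uses linear algebra and draws from densities in at most three dimensions.

The threshold concerns linear predictors. If predictors may be arbitrarily irregular, there is no limit on the number of tasks.

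**Proposition 5.2** (Unrestricted predictors). *Let $P$ have a Lebesgue density, and let the mechanism be arbitrary. There are a preserving imputer and a measurable function of $\widehat X$ that equals $O$ almost surely on $\{M\ne\emptyset\}$. Hence every task with loss in $[0,1]$ can be solved from $\widehat X$ to within $\mathbb P(M=\emptyset)$ of its Bayes risk.*

The proof, in Appendix D, is a nonconstructive extreme-point argument in the manner of Gutmann, Kemperman, Reeds and Shepp [17].

## 6 Worked example

Take the independent Gaussian model of [3], standardized, with MCAR probability $p$. Let $Y=h(X)=\mathbf 1\{w^\top X>0\}$, with $\|w\|=1$ and $\max_f|w_f|\to0$.

Every preserving imputer has mean squared error exactly $2p$ per entry. Indeed, given that an entry is missing, its imputed value has second moment one and is independent of the true value. All these imputers therefore tie on both reconstruction error and distributional distance.

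Their classification risks are very different. Centered jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $\arccos(\rho)/\pi$. The limiting correlation with $w^\top X$ is $\sqrt{1-p}$ for the Bayes score and $1-p$ for posterior sampling. Theorem 4.2 gives the following limits.

| $p$ | Best preserving imputer (Bayes risk) | Posterior sampling | Worst preserving imputer |
|---|---|---|---|
| 0.10 | 10.2% | 14.4% | 89.8% |
| 0.25 | 16.7% | 23.0% | 83.3% |
| 0.50 | 25.0% | 33.3% | 75.0% |

For regression, posterior sampling followed by least squares has limiting excess risk $p(1-p)$ per task. Theorem 5.1 removes this excess for $o(F)$ tasks at once.

## 7 Limitations

First, the results concern known distributions and tasks. We do not study estimation and report no experiments. The constants in Theorem 5.1 are not optimized, and its tasks are random rather than worst-case.

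Second, what is preserved is the law of the completed row. Its joint law with the mask or the label is generally not preserved. For the mask this is unavoidable, since only posterior sampling preserves the law of $(X,M)$.

Third, the construction in Theorem 4.1 need not be computationally efficient.

## 8 Discussion

For the models studied here, exact preservation costs nothing asymptotically for $o(F)$ tasks, but it also gives no assurance of accuracy. For diffuse classifiers, it fixes the class frequencies and leaves every compatible risk attainable. This supports including the downstream task in the imputation objective, as proposed in [3]. It also shows that reconstruction error and distributional distance, even together, cannot rank imputers for prediction.

The exact price when $k/F$ tends to a positive constant remains open, as does the number of rows needed to learn a steered imputer.

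## A Proof of Theorem 4.1

Put $\delta=(\theta L\ln L)^{1/3}$. If $\delta>1/4$, posterior sampling satisfies the theorem, so assume $\delta\le1/4$. Set
$$\nu=2\theta L/\delta=2\delta^2/\ln L\le\delta,\qquad b_l=\mathbf 1\{h=l\}.$$

**Step 1: decomposition.** Each $b_l-a_l$ has mean zero. Write
$$b_l-a_l=\sum_fg_{f,l}+e_l$$
as in Definition 3.3, with $\|e_l\|_1$ within $\delta/L$ of the infimum. Choose versions for which the bounds and the conditional centering hold everywhere.

Since $\sum_l(b_l-a_l)=0$, we may subtract from $g_{f,l}$ and $e_l$ their averages over $l$. Afterwards,
$$\sum_lg_{f,l}=\sum_le_l=0,\qquad|g_{f,l}|\le2\theta\pi_f,\qquad\frac12\sum_l\|e_l\|_1\le\sum_l\Lambda_\theta(b_l-a_l)+\delta.\tag{2}$$

**Step 2: a flow with constant row marginal.** For $t\in[0,1]$, let
$$\rho_{t,l}=(1-\delta)\big((1-t)a_l+tb_l\big)+\delta/L.$$
Write $g^\pm$ for positive and negative parts. Consider the process on $\mathbb R^F\times[L]$ with the following jumps from state $(x,l)$ at time $t$.

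- At rate $(1-\delta)g^-_{f,l}(x)/\rho_{t,l}(x)$, redraw $x_f$ from the law proportional to $g^+_{f,l}\,P(dx_f\mid x_{-f})$.
- At rate $(1-\delta)e^-_l(x)/\rho_{t,l}(x)$, move to a label $l'$ chosen with probability proportional to $e^+_{l'}(x)$.

A jump whose normalizing constant vanishes is suppressed. This concerns only a $P$-null set.

Under the measure $\rho_{t,l}(x)P(dx)$, jumps of feature $f$ have outflow density $(1-\delta)g^-_{f,l}$. Their inflow density is $(1-\delta)g^+_{f,l}$, because $g^+_{f,l}$ and $g^-_{f,l}$ have equal conditional means given $X_{-f}$. Likewise, label jumps have net inflow $(1-\delta)e_l$. The total is $(1-\delta)(b_l-a_l)=\partial_t\rho_{t,l}$.

The rates are bounded, so the forward equation has a unique solution. Started from $\rho_0P$, the process thus has law $\rho_tP$ at time $t$. This has three consequences:

- The final row $\widehat X$ has law $P$, because $\sum_l\rho_{1,l}=1$.
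- The final label differs from $h(\widehat X)$ with probability at most $\delta$.
- The expected number of label jumps is at most $\frac12\sum_l\|e_l\|_1$.

**Step 3: the reserve.** Form $M'\subseteq M$ by keeping each $f\in M$ with probability $\pi_f(X_f)/\mathbb P(f\in M\mid X,M\cap[f-1])$. Given $X$, the indicators $m_f=\mathbf 1\{f\in M'\}$ are independent with means $\pi_f(X_f)$.

Let $U$ contain each feature with probability $\nu$, independently of everything else, and let $\mathcal C=M'\cap U$. For fixed $U$, the chain rule for mutual information and the conditional independence of the $m_f$ give
$$I(m_U;T\mid X)\le\sum_{f\in U}I(m_f;T\mid X,m_1,\dots,m_{f-1}).$$
Averaging over $U$ yields $I(\mathcal C;T\mid X)\le\nu\ln L$.

By Pinsker's inequality and maximal coupling given $(X,\mathcal C)$, there is a label $T'$ with
$$\mathbb P(T'=l\mid X,\mathcal C)=a_l(X),\qquad\mathbb P(T'\ne T)\le\sqrt{\nu\ln L/2}=\delta.$$
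With probability $\delta$, replace $T'$ by a uniform label, and call the result $T_0$. Then $(X,T_0)$ has law $\rho_0P$, and $\mathbb P(T_0\ne T)\le2\delta$. Given $(X,T_0)$, the events $\{f\in\mathcal C\}$ are independent with probabilities $\nu\pi_f(X_f)$.

**Step 4: confining the jumps.** Start the process at $(X,T_0)$. Drive the jumps of each feature $f$ by an independent Poisson process of intensity $\nu$ on $[0,1]^2$. A point $(t,u)$ triggers a jump at time $t$ if $\nu u$ is below the current rate. By (2), this rate is at most $\nu\pi_f(x_f)$.

Feature $f$ can therefore leave its initial value only if its Poisson process has a point with $u\le\pi_f(X_f)$. This event has conditional probability at most $\nu\pi_f(X_f)$. By Step 3, we can couple the Poisson processes with $\mathcal C$ so that it implies $f\in\mathcal C$.

Only features in $\mathcal C\subseteq M$ then change, and $\mathbb E|\mathcal C|\le\delta F$. Adding the error probabilities from Steps 2 and 3 and using (2) proves the theorem. ∎

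## B Proof of Proposition 4.3

Fix $\varepsilon>0$. Let $Z_f=X_f$ if $\pi_f(X_f)<\varepsilon$, and $Z_f=*$ otherwise. Define $\widetilde D_fg=g-\mathbb E[g\mid X_{-f},Z_f]$. This function vanishes where $\pi_f(X_f)<\varepsilon$. If $\pi_f\ge\varepsilon$ everywhere, then $\widetilde D_f=D_f$.

**Technical lemma 1** (Truncation). *If $\widetilde D_fd_f=d_f$ for all $f$, then for $r>1$,*
$$\Lambda_\theta\Big(\sum_fd_f\Big)\le2(\theta\varepsilon/2)^{1-r}\sum_f\|d_f\|_r^r.$$

*Proof.* The functions $g_f=\widetilde D_f(d_f\mathbf 1\{|d_f|\le\theta\varepsilon/2\})$ are admissible in Definition 3.3. Moreover, $\|d_f-g_f\|_1\le2\,\mathbb E[|d_f|\mathbf 1\{|d_f|>\theta\varepsilon/2\}]$. ∎

We first show that every low-influence $g$ is diffuse. Let $\mathsf P_t=\exp(-t\sum_fD_f)$ be the Gibbs resampling semigroup.

**Setting (a).** Take $\varepsilon=c$ and $t=\theta c/2$. Then
$$g-\mathsf P_tg=\sum_f\int_0^tD_f\mathsf P_ug\,du.$$
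Each term is conditionally centered and bounded by $\theta c$, so $\Lambda_\theta(g-\mathsf P_tg)=0$.

Let $d_f=\mathbb E[D_fg\mid X_1,\dots,X_f]$ be the martingale differences of $g$. Then $\mathsf P_tg-\mathbb Eg=\sum_f\mathsf P_td_f$, and $D_f\mathsf P_td_f=\mathsf P_td_f$. Hypercontractivity on finite product spaces [18, Chapter 10] gives an exponent $r=r(t,c)>2$ with $\|\mathsf P_td\|_r\le\|d\|_2$ for all $d$. Hence
$$\sum_f\|\mathsf P_td_f\|_r^r\le\max_f\|D_fg\|_2^{r-2}\operatorname{Var}(g)\to0.$$
Technical lemma 1 and (1) give $\Lambda_{2\theta}(g)\to0$.

**Setting (b).** Given $Z$, the features remain independent. Therefore
$$g-\mathbb E[g\mid Z]=\sum_fd_f,\qquad d_f=\mathbb E[\widetilde D_fg\mid X_1,\dots,X_f,Z].$$
Here $\widetilde D_fd_f=d_f$ and $\|d_f\|_3\le2\|D_fg\|_3$. Technical lemma 1 with $r=3$ shows that this part is diffuse.

Let $\beta=\sup_{F,f}\mathbb P(Z_f\ne*)$, and take $\varepsilon$ small enough that $\beta\le1/2$. The Efron–Stein inequality and conditional Jensen give
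$$\operatorname{Var}\mathbb E[g\mid Z]\le\sum_f\big\|\mathbb E[D_fg\mid X_{-f},Z_f]\big\|_2^2.$$
Since $D_fg$ is conditionally centered, its integral over $\{Z_f=*\}$ is minus its integral over the complement. By Cauchy–Schwarz and Hölder, each summand is thus at most
$$2\,\mathbb E\big[(D_fg)^2\mathbf 1\{Z_f\ne*\}\big]\le2\beta^{1/3}\|D_fg\|_3^2.$$
It follows that $\limsup\Lambda_\theta(g)=O(\beta^{1/6})$. Now let $\varepsilon\to0$.

**Setting (c).** We use the Poisson equation for Gibbs dynamics, as in [19]. A flip at $j$ changes the conditional law of feature $f$ by at most $|J_{fj}|$ in total variation. Couple two copies of the dynamics optimally at each update. Their expected Hamming distance $d(t)$ satisfies $d'\le-cd$.

Suppose one flip changes $g$ by at most $\tau$. It then changes $u=\int_0^\infty(\mathsf P_tg-\mathbb Eg)\,dt$ by at most $\tau/c$. Since $g-\mathbb Eg=\sum_fD_fu$, we have $\Lambda_\theta(g)=0$ once $\tau\le\theta c^2$.

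**The Bayes score.** By (1) and the $L^1$ contraction of conditional expectations, it suffices to prove the following: if $\eta^\star$ has low influence, so does $a=\mathbb E[\psi(\eta)\mid X]$.

In settings (a) and (b), the pairs $(X_f,\mathbf 1\{f\in M\})$ are independent. Extend $D_f$ to mean centering in the $f$-th pair. This operator commutes with conditioning on $O$ and with conditioning on $X$. For $r\in\{2,3\}$,
$$\|D_fa\|_r\le\|D_f\psi(\eta)\|_r\le2\operatorname{Lip}(\psi)\|D_f\eta\|_r\le2\operatorname{Lip}(\psi)\|D_f\eta^\star\|_r.$$

In setting (c), condition on the observations outside $f$ and on $X_f=\pm1$. The other missing features follow two Ising models whose fields differ only through the couplings to $f$. The coupling above now gives $d'\le-cd+1-c$. The two conditional laws of $X$ can therefore be coupled at expected Hamming distance at most $1/c$.

Whatever is observed at $f$, the value of $\eta$ lies between the two corresponding conditional means of $\eta^\star$. So if one flip changes $\eta^\star$ by at most $\tau$, it changes $a$ by at most $\operatorname{Lip}(\psi)\tau/c$. ∎

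## C Proof of Theorem 5.1

Write $X=\Sigma^{1/2}W$ with $W$ standard Gaussian. Let $\Pi_S$ be the orthogonal projection onto the span of $\{\Sigma^{1/2}e_f:f\in S\}$, where $e_f$ are the coordinate vectors. Then
$$\mathbb E[X\mid O]=\Sigma^{1/2}\Pi_SW.$$

We use two standard bounds, each valid with probability at least $1-e^{-t^2/2}$. For a fixed matrix $Q$, by [20, Section 10],
$$\|AQ\|\le\big(\|Q\|_{\rm Fr}+(\sqrt k+t)\|Q\|\big)/\sqrt F.\tag{3}$$
Also, an $m\times d$ standard Gaussian matrix with $m\le d$ has smallest singular value at least $\sqrt d-\sqrt m-t$ [21].

### C.1 One update

For $\Gamma\in\mathbb R^{k\times F}$ with $\|\Gamma\|^2<\gamma$, let $\mu_\Gamma$ be the centered Gaussian law of $(W,V)$ with
$$\operatorname{Cov}(W)=\mathrm{Id},\qquad\operatorname{Cov}(V)=\gamma\,\mathrm{Id},\qquad\mathbb E[VW^\top]=\Gamma.$$
Under this law,
$$\mathbb E\|V-\Gamma W\|^2=\gamma k-\|\Gamma\|_{\rm Fr}^2.\tag{4}$$

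**Technical lemma 2** (Rank-one update). *There are absolute constants $c,C>0$ with the following property. Let $u$ be a unit vector, and let $\Gamma'-\Gamma$ vanish on $u^\perp$. Suppose that*
$$\|\Gamma\|^2,\|\Gamma'\|^2\le\gamma-\delta^2,\qquad\|\Gamma u\|,\|\Gamma'u\|\le s\delta,$$
*where $\delta>0$, $\theta\in(0,1)$ and $0<s\le c\theta$. From $(W,V)\sim\mu_\Gamma$ and an independent coin with heads probability $\theta$, one can generate $(W',V')\sim\mu_{\Gamma'}$ such that:*

- *$W'-W$ is parallel to $u$, and is zero unless the coin shows heads;*
- *$V'-V$ lies in a fixed subspace of dimension at most two, and $\mathbb E\|V'-V\|^2\le C\gamma e^{-c\theta/s}$.*

*Proof.* Put $y=u^\top W$, $W^\perp=W-yu$ and $U=V-\Gamma W^\perp$. Under both laws, $(U,y)$ is independent of $W^\perp$, and $U$ has the same covariance
$$G=\gamma\,\mathrm{Id}-\Gamma(\mathrm{Id}-uu^\top)\Gamma^\top,\qquad\delta^2\,\mathrm{Id}\preceq G\preceq\gamma\,\mathrm{Id}.$$
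The covariance of $G^{-1/2}U$ with $y$ is $b=G^{-1/2}\Gamma u$ under the first law and $b'=G^{-1/2}\Gamma'u$ under the second. Both have norm at most $s$.

Let $\xi$ be the component of $G^{-1/2}U$ in a subspace of dimension $\min(2,k)$ containing $b$ and $b'$. All remaining components are independent of $(\xi,y)$ and have the same law in both cases. We keep them fixed and update only $(\xi,y)$.

The density $q$ of $(\xi,y)$ under $\mu_\Gamma$, relative to the standard Gaussian, satisfies
$$\ln q=-\tfrac12\ln(1-\|b\|^2)+\frac{2y\,b^\top\xi-(b^\top\xi)^2-\|b\|^2y^2}{2(1-\|b\|^2)}.$$
Take $R^2=c_1\theta/s$ with $c_1$ a small absolute constant, and $c\le c_1/4$. Then $R\ge1$, and $|q-1|\le\theta/8$ on $E=\{\|\xi\|\le R,\ |y|\le R\}$.

Let $\mathbb E_\xi$ and $\mathbb E_y$ denote standard Gaussian integration in each variable, and define
$$\widetilde q=1+(1-\mathbb E_\xi)(1-\mathbb E_y)\big[(q-1)\mathbf 1_E\big].$$
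Then $|\widetilde q-1|\le\theta/2$, and both marginals of $\widetilde q$ are standard Gaussian. The double-centering operator fixes $q-1$ and has norm at most $4$ on $L^1$. Hence
$$\|q-\widetilde q\|_1\le4\|(q-1)\mathbf 1_{E^c}\|_1\le16e^{-R^2/2}.$$
Define $q'$ and $\widetilde q'$ from $b'$ in the same way. Now make three moves.

1. Keep $y$, and pass from $q$ to $\widetilde q$ by maximal coupling of $\xi$ given $y$.
2. Keep $\xi$. On heads, redraw $y$ with density $(\widetilde q'-(1-\theta)\widetilde q)/\theta$ relative to $\mathcal N(0,1)$. This is nonnegative because $(1-\theta)(1+\theta/2)\le1-\theta/2$. The resulting joint density is $\widetilde q'$.
3. Keep $y$, and pass from $\widetilde q'$ to $q'$ by maximal coupling.

The result has the required law. The vector $\xi$ changes with probability at most $16e^{-R^2/2}$, and it is standard Gaussian before and after. Cauchy–Schwarz gives $\mathbb E\|\xi'-\xi\|^2\le Ce^{-R^2/4}$. Finally, $V'-V=G^{1/2}(\xi'-\xi)$. ∎

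### C.2 Bounded spectrum

**Technical lemma 3** (Steering linear tasks). *Let $\sigma^2\mathrm{Id}\preceq\Sigma\preceq\lambda\,\mathrm{Id}$, $\operatorname{tr}\Sigma\le F$ and $\delta\in(0,1)$. There is $\alpha=\alpha(\delta,\sigma,\lambda,p)>0$ such that the following holds for $k\le\alpha F$. For some $\kappa\in[\sqrt{1-p},1]$, either sign, and every $A$, there is a preserving imputer, and these imputers satisfy*
$$\mathbb E\big\|\pm\kappa A\widehat X-\mathbb E[AX\mid O]\big\|^2\le C\delta k.$$
*The outer expectation includes $A$, and $C$ is absolute.*

*Proof.* **The reserve.** Set $n=\lceil4\sqrt\lambda/(\sigma\delta)\rceil$ and $\theta=\min(p,\delta/\lambda)/n$. Since $(1-\theta)^n\ge1-p$, we can write
$$M=M_0\cup\mathcal C_1\cup\dots\cup\mathcal C_n,$$
where the sets are independent Bernoulli subsets of $[F]$ and each $\mathcal C_i$ has rate $\theta$. Let $S_0=[F]\setminus M_0\supseteq S$.

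Put $v_S=\operatorname{tr}(\Sigma\Pi_S)/F\in[0,1]$. Adding one feature to $S$ increases $v_S$ by at most $\lambda/F$. With the Efron–Stein inequality, this gives
$$\operatorname{Var}(v_{S_0})\le\lambda^2/F,\qquad\mathbb E(v_{S_0}-v_S)\le\lambda n\theta\le\delta.\tag{5}$$
Let $v=\mathbb Ev_{S_0}$ and $\kappa^2=Fv/\operatorname{tr}\Sigma$. Since $\sum_{f\in S_0}\Sigma_{ff}\le Fv_{S_0}\le\operatorname{tr}\Sigma$, we have $1-p\le\kappa^2\le1$.

**The path.** Define
$$\Gamma^{\rm in}=A\Sigma^{1/2}\Pi_{S_0},\qquad\Gamma^{\rm out}=\pm\kappa A\Sigma^{1/2},\qquad H_f=\Sigma^{1/2}\Big(\sum_{j\le f}e_je_j^\top\Big)\Sigma^{-1/2}.$$
Then $H_0=0$, $H_F=\mathrm{Id}$ and $\|H_f\|\le\sqrt\lambda/\sigma$. For $1\le i\le n$ and $0\le f\le F$, let
$$\Gamma_{i,f}=\Gamma^{\rm in}+(\Gamma^{\rm out}-\Gamma^{\rm in})\,\frac{(i-1)\mathrm{Id}+H_f}{n}.$$
These matrices lead from $\Gamma^{\rm in}$ to $\Gamma^{\rm out}$ in $nF$ updates.

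Let $u_f$ be the unit vector parallel to $\Sigma^{-1/2}e_f$. The increment $\Gamma_{i,f}-\Gamma_{i,f-1}$ vanishes on $u_f^\perp$. Moving $W$ along $u_f$ changes only feature $f$ of $X$.

**The good event.** Call $(A,S_0)$ good if
$$\|\Gamma^{\rm in}\|,\|\Gamma^{\rm out}\|\le\sqrt v+\delta$$
and all $2nF$ vectors $\Gamma_{i,f-1}u_f$ and $\Gamma_{i,f}u_f$ have norm at most $C_1\sqrt{(k+\ln F)/F}$. Here $C_1$ is a sufficiently large constant depending on $\sigma$ and $\lambda$.

The probability $\beta$ of the bad event tends to zero as $\alpha\to0$, uniformly in $\Sigma$. To see this, note that $F\ge1/\alpha$. The first condition follows from (3) and (5). Given $S_0$, each vector in the second condition is $A$ times a fixed vector of bounded norm. So that condition follows from (3) with $t=2\sqrt{\ln F}$ and a union bound.

On the bad event, return $\widehat X=X$.

On the good event, our choice of $n$ gives $\|\Gamma_{i,f}\|\le\sqrt v+2\delta$. Put $\gamma=(\sqrt v+3\delta)^2$, and draw $V^{\rm in}$ so that $(W,V^{\rm in})\sim\mu_{\Gamma^{\rm in}}$. Apply Technical lemma 2 along the path, with
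$$s=(C_1/\delta)\sqrt{(k+\ln F)/F},$$
which is at most $c\theta$ for small $\alpha$. The coin for update $(i,f)$ is $\mathbf 1\{f\in\mathcal C_i\}$, which is independent of everything used before it.

We obtain $(\widehat W,V^{\rm out})\sim\mu_{\Gamma^{\rm out}}$ and return $\widehat X=\Sigma^{1/2}\widehat W$. On either event, $\widehat X$ agrees with $X$ outside $M$, and it has law $\mathcal N(0,\Sigma)$ given $(A,S_0)$.

**The error.** Fix a good $(A,S_0)$. The vectors $V^{\rm in}$ and $V^{\rm out}$ have the same law. Writing $\Delta V$ for the change in one update, we get
$$\mathbb E\|V^{\rm out}-V^{\rm in}\|^2=-2\sum_{\text{updates}}\mathbb E\langle V^{\rm in},\Delta V\rangle\le C\gamma nFe^{-c\theta/(2s)}.$$
The inequality uses Cauchy–Schwarz and the fact that the projection of $V^{\rm in}$ on a fixed plane has second moment $2\gamma$.

The exponential is at most a constant, depending on $\theta$, times $s^4$. Moreover,
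$$Fs^4/k=O\big(k/F+\ln^2F/F\big).$$
So the displacement of the message has mean square at most $\delta k$ for small $\alpha$.

For $\Gamma\in\{\Gamma^{\rm in},\Gamma^{\rm out}\}$, we have $\mathbb E\|\Gamma\|_{\rm Fr}^2=vk$ and $\mathbb E\|\Gamma\|_{\rm Fr}^4\le3k^2$. By (4), each of $\|V^{\rm in}-\Gamma^{\rm in}W\|^2$ and $\|V^{\rm out}-\Gamma^{\rm out}\widehat W\|^2$ has expectation over the good event at most
$$(\gamma-v)k+k\sqrt{3\beta}\le15\delta k+k\sqrt{3\beta}.$$
The bad event contributes at most $4k\sqrt{3\beta}$ to $\mathbb E\|\Gamma^{\rm out}\widehat W-\Gamma^{\rm in}W\|^2$. Finally, by (5),
$$\mathbb E\|\Gamma^{\rm in}W-\mathbb E[AX\mid O]\|^2=k\,\mathbb E(v_{S_0}-v_S)\le\delta k.$$
Take $\alpha$ small enough that $\beta\le\delta^2$, and apply the triangle inequality. ∎

Part 2 of Theorem 5.1 follows from Markov's inequality after rescaling $\delta$.

### C.3 Arbitrary spectrum

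Let $\lambda_i$ be the eigenvalues of $\Sigma$, and set
$$\Psi(\lambda)=\sum_{i:\lambda_i>\lambda}\big(1+\ln(\lambda_i/\lambda)\big).$$
Since $\int_0^\infty\Psi=2F$, some $\lambda\in[1,e^{2/\delta}]$ satisfies $\lambda\Psi(\lambda)\le\delta F$.

Let $\Sigma_\lambda$ be $\Sigma$ with its eigenvalues capped at $\lambda$. Write $X=Z+N$, where $Z\sim\mathcal N(0,\Sigma-\Sigma_\lambda)$ and $N\sim\mathcal N(0,\Sigma_\lambda)$ are independent. The rank $r$ of $\Sigma-\Sigma_\lambda$ satisfies $\lambda r\le\delta F$.

Apply Technical lemma 3 to $(M,N_S)$, independently of $Z$, with spectral bound $e^{2/\delta}$ and the plus sign. Then $\widehat X=Z+\widehat N$ has law $P$ and agrees with $X$ on $S$.

Let $K$ be the matrix with $KX=\mathbb E[Z\mid X]$, and take $B=A(\kappa\,\mathrm{Id}+(1-\kappa)K)$. Conditioning on $S$ throughout, we have
$$B\widehat X-A\,\mathbb E[X\mid X_S]=A\big(\kappa\widehat N-\mathbb E[N\mid N_S]\big)+(1-\kappa)A(K\widehat X-Z)+A\Delta,$$
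where $\Delta=\mathbb E[X\mid X_S,Z]-\mathbb E[X\mid X_S]$.

The first term has mean square $O(\delta k)$ by the lemma. Given $A$, the pair $(Z,\widehat X)$ has the law of $(Z,X)$. The second term thus has mean square at most
$$(k/F)\operatorname{tr}\operatorname{Cov}(Z\mid X)\le k\lambda r/F\le\delta k.$$

For the third term, let $Z'=Z-\mathbb E[Z\mid X_S]$. Then $\Delta=Z'+\mathbb E[N\mid Z']$. The last vector has covariance of rank at most $r$ and norm at most $\lambda$, so its mean square is at most $\delta F$.

To bound $Z'$, add independent Gaussian noise to $X$ to obtain $\widetilde X=Z+\sqrt\lambda\,G$, with $G$ standard Gaussian. Put $t_f=\operatorname{Var}(Z_f\mid\widetilde X_{S\cap[f-1]})$. Then $\operatorname{Var}(Z_f\mid X_S)\le t_f\le1\le\lambda$. For each fixed $S$, the chain rule gives
$$\sum_{f\in S}\frac{t_f}{4\lambda}\le\sum_{f\in S}\frac12\ln\Big(1+\frac{t_f}\lambda\Big)=I(Z;\widetilde X_S)\le I(Z;\widetilde X)\le\frac{\Psi(\lambda)}2.$$
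Since $t_f$ is independent of $\{f\in S\}$, averaging over $S$ gives $\mathbb E\|Z'\|^2\le2\delta F/(1-p)$.

The matrix $A$ is independent of $\Delta$, so $\mathbb E\|A\Delta\|^2=(k/F)\,\mathbb E\|\Delta\|^2$. The total error is therefore $O(\delta k/(1-p))$. Markov's inequality and a rescaling of $\delta$ prove part 1.

### C.4 The lower bound

Write $s_j$ for the $j$-th largest singular value, and put $\Gamma_S=A\Sigma^{1/2}\Pi_S$. Let
$$m=\lfloor p(1-p)k/16\rfloor,\qquad d=p(1-p)F/2.$$
We take $C$ large enough that $m\ge1$. Note that $2m\le d/4$.

**Two masks give different predictors.** Let $S,S'$ be independent observed sets. With probability at least $1-e^{-d/4}$, we have $|S\setminus S'|\ge d$.

Put $Q=\Sigma^{1/2}(\Pi_S-\Pi_{S'})$. The principal submatrix of $QQ^\top$ on $S\setminus S'$ is
$$\operatorname{Cov}(X_{S\setminus S'}\mid X_{S'})\succeq\sigma^2\mathrm{Id}.$$
By interlacing, $QQ^\top\succeq\sigma^2\Pi$ for a projection $\Pi$ of rank at least $d$. Apply the smallest-singular-value bound to $2m$ rows of $A\Pi$, with $t=\sqrt d/4$. We obtain
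$$s_{2m}(\Gamma_S-\Gamma_{S'})\ge c_2:=\sigma\sqrt{p(1-p)/32},\tag{6}$$
except with probability at most $2e^{-d/32}$ over $(A,S,S')$.

By Markov's inequality, with probability at least $1-8e^{-d/32}$ over $A$, inequality (6) fails with probability at most $1/4$ over the two masks. Fix such an $A$.

**No linear predictor matches most masks.** Fix any $B$, and call $S$ *far* if
$$s_m(B\Sigma^{1/2}-\Gamma_S)\ge c_2/2.$$
If neither $S$ nor $S'$ is far, Weyl's inequality shows that (6) fails. Hence $S$ is far with probability at least $1/2$.

For any preserving imputer, $\widehat W=\Sigma^{-1/2}\widehat X$ is standard Gaussian. Since $\widehat X_S=X_S$,
$$B\widehat X-\mathbb E[AX\mid O]=(B\Sigma^{1/2}-\Gamma_S)\widehat W.$$
For each fixed far set $S$ and $t\in(0,1)$, Chernoff's bound gives
$$\mathbb P\big(\|(B\Sigma^{1/2}-\Gamma_S)\widehat W\|^2\le c_2^2tm/4\big)\le\mathbb P(\chi_m^2\le tm)\le(et)^{m/2}.$$
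Take $t=e^{-1}4^{-(F+2)/m}$. The union of these events over at most $2^F$ sets then has probability at most $1/4$.

Whatever the dependence between $\widehat W$ and the mask, the squared error thus exceeds $c_2^2tm/4$ with probability at least $1/4$. Therefore
$$\mathcal E(A)\ge\frac{c_2^2\,t\,m}{16k}\ge e^{-CF/k},$$
which proves part 3. ∎

## D Proof of Proposition 5.2

Let $\rho$ be the density of the measure $\mathbb P(X\in\cdot,\ M\ne\emptyset)$. Consider families $(w_m)$ in $L^\infty(\rho\,dx)$, indexed by nonempty masks, such that:

- $w_m\ge0$ and $\sum_mw_m=1$;
- $w_m\rho\,dx$ and $\mathbb P(X\in\cdot,\ M=m)$ have the same marginal on the features outside $m$.

This set is convex and weak-\* compact. It contains the family $\mathbb P(M=m\mid X,M\ne\emptyset)$. By the Krein–Milman theorem, it has an extreme point $w$.

Suppose that $w$ is not $\{0,1\}$-valued. Then there are masks $m\ne m'$, a number $\delta>0$ and a bounded set $E$ of positive Lebesgue measure on which $w_m,w_{m'},\rho\ge\delta$. Choose $f\in m$ and $f'\in m'$.

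By continuity of translation in $L^1$, for small $t>0$ there is a set $E_0$ of positive measure and diameter below $t$ whose translates by
$$0,\quad te_f,\quad2te_{f'},\quad te_f+2te_{f'}$$
all lie in $E$. These translates are disjoint. Let $\varphi$ be the sum of their indicators with signs $+,-,-,+$. It integrates to zero along both $e_f$ and $e_{f'}$.

Adding $\pm\delta^2\varphi/\rho$ to $w_m$ and subtracting it from $w_{m'}$ preserves all constraints. This contradicts extremality, so the $w_m$ are indicators of a partition.

Give $(M,\widehat X)$ the law $w_m\rho\,dx$ on $\{M=m\}$, and the original law on $\{M=\emptyset\}$. The observed part has the law of $O$, and $\widehat X$ has law $P$. When $M\ne\emptyset$, the cell containing $\widehat X$ identifies $M$, and hence $O$. ∎
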